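# Learning an Edge-Faulty Graph from Group Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

In the edge-faulty model of correlated group testing, each edge of a graph $G$ on $n$ nodes survives with probability $r$, and each resulting component is defective with probability $p$. Strategies for this model take $G$ as input. We ask how many group tests, spread over independent outbreaks, are needed to learn $G$ itself.

Fix $0<r<1$ and a degree bound, and let $(\log n)/n\ll p\le 1/2$. For bounded-degree graphs the answer is $\Theta(n\log n\log(1/p))$, and a non-adaptive design attains it. For bounded-degree forests, when $p$ and the error probability tend to zero, the optimal number of tests is
$$(1+o(1))\,\frac{n\ln n\,\log_2(1/p)}{2\ln\frac1{1-r}}.$$
For regular graphs the answer drops to $\Theta(n\log n)$. All our algorithms run in polynomial time, on both sides of the percolation threshold. The lower bound comes from a sharp inequality on how much one bit about a sparse random vector can reveal about its pairwise correlations.

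## 1 Introduction

Group testing identifies the defective members of a population by testing pools, where a pool is positive exactly when it contains a defective [Dor43, AJS19]. In applications such as disease screening, the states of individuals are correlated through a contact network, and this can be used to save tests [ACÖ21, AU21].

Nikpey, Kim, Chen, Sarkar and Saeedi Bidokhti [NKC+22] model this correlation by an edge-faulty graph, and bound the number of tests for cycles, trees, grids and stochastic block models. In probability, their distribution is known as the divide and color model [Häg01]. Their strategies begin by partitioning the graph, so the graph must be known. Later work likewise starts from a given distribution [NSS24] or contact graph [LCZ26, MAV26]. Lau, Scarlett and Sun [LSS22] point out that the graph may have to be learned from past data, and study the effect of a wrong graph experimentally. To our knowledge, the number of group tests needed to learn it has not been studied.

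The closest results concern learning a network from epidemics. They assume that one sees all infection times [NS12], or the whole infected set grown from known seeds [AHK14, SF17] or from a single random seed [HC19]. In our setting many components are defective at once, and every bit of information costs a test. A different problem, learning a graph from queries that directly report whether a set contains an edge, takes $O(\log n)$ queries per edge [AC08]. We show that this rate cannot be reached here when $p\to0$, unless more is known about the graph.

Our lower bound is related to the communication bounds of Dagan and Shamir [DS18] for finding a correlated pair of coordinates. Those bounds treat unbiased bits or Gaussians with polynomially small correlation, and are tight up to logarithmic factors. We treat sparse bits with constant correlation and obtain the leading constant.

### 1.1 Our Model

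Let $G$ be an unknown graph on a known set $V$ of $n$ nodes. An *outbreak* is generated as in [NKC+22]. Each edge is realized independently with probability $r$, giving a graph $G_r$, and each component of $G_r$ is independently defective with probability $p$. The vector $X\in\{0,1\}^V$ indicates the defective nodes.

The learner has access to independent outbreaks $X^1,X^2,\dots$ on the same $G$. A test names one outbreak and a set of nodes, and reveals whether that set contains a node that is defective in that outbreak. Tests may be randomized and adaptive, and may return to earlier outbreaks. The learner knows $p$, $r$ and a class $\mathcal G$ containing $G$.

Let $\mathrm{LearnOPT}(\mathcal G)$ be the optimal worst-case expected number of tests among algorithms that output $G$ with probability at least $1-\epsilon$ for every $G\in\mathcal G$. We consider three classes:

- $\mathcal G_d$, the graphs of maximum degree at most $d$;
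- $\mathcal F_d$, the forests in $\mathcal G_d$;
- $\mathcal R_d$, the $d$-regular graphs, for $dn$ even.

Throughout, $d\ge1$ and $r,\epsilon\in(0,1)$ are fixed, and implied constants may depend on them. We let $n\to\infty$ with
$$p\le 1/2,\qquad pn/\ln n\to\infty .$$

### 1.2 Contributions

For forests we determine the leading constant. If $p\to0$, then
$$\mathrm{LearnOPT}(\mathcal F_d)=(1-\epsilon+o(1))\,\frac{n\ln n\,\log_2(1/p)}{2\ln\frac1{1-r}}$$
(Theorems 3.3 and 4.4). The lower bound holds even if a test may ask any yes/no question about the states in one outbreak.

For bounded-degree graphs we show that $\mathrm{LearnOPT}(\mathcal G_d)=\Theta(n\log n\log(1/p))$, and that non-adaptive tests attain this order (Corollary 5.4). We make no assumption on girth, decay of correlation or component sizes.

For regular graphs, which include cycles and toroidal grids, we show that $\mathrm{LearnOPT}(\mathcal R_d)=\Theta(n\log n)$ (Corollary 5.4). When degrees are known, the learner can tell when a node has no further neighbors. The factor $\log(1/p)$ is therefore the price of making sure that no edge has been missed.

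### 1.3 Our Methods and Ideas

A learner must collect about $\ln n$ nats of evidence against a typical absent edge. We show that one test yields at most about $n\ln\frac1{1-r}/\log_2(1/p)$ nats, summed over all pairs of isolated nodes. This gives the lower bound.

The matching algorithm is asymmetric. In each outbreak it finds the exact states of a small random fraction of the nodes, and examines all other nodes coarsely at negligible cost. If a node is known to be defective and a second node is known not to be, we gain evidence against the edge between them. Only the first of these two facts is expensive.

To confirm an edge when $p$ is small, we wait until it forms a component on its own, as in [SF17]. We reject a pair whose joint appearances can be covered by $d$ other nodes, adapting covering ideas from [NS12, HC19]. When $p$ is not small, coincidences are too frequent for this argument. We then use the convexity of the expected number of components, a special case of a theorem of Dughmi, Roughgarden and Yan [DRY11].

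## 2 Preliminaries and Notations

We write
$$q=1-p,\qquad L=\ln(1/p),\qquad \rho=\ln\tfrac1{1-r}.$$
Note that $\rho>r$, and that $L\le\ln n$ for large $n$. The restriction of $X$ to a set $W$ is $X_W$, and $|X_W|$ is its number of ones.

**Lemma 2.1.** *For each of the three classes, $\mathrm{LearnOPT}=\Omega(n\log n)$.*

*Proof.* Stop an algorithm of expected cost $T$ after $t=\lceil 2T/(1-\epsilon)\rceil$ tests. By Markov's inequality it still succeeds with probability at least $(1-\epsilon)/2$. For fixed internal randomness it has at most $2^t$ outputs, so it succeeds on a uniform $G\in\mathcal G$ with probability at most $2^t/|\mathcal G|$. Each class contains $2^{\Omega(n\log n)}$ labeled graphs. ∎

### 2.1 Concentration and Entropy Results

A binomial variable $Y$ with mean $\mu$ satisfies, for $x>0$ and $0<\delta\le1$,
$$\Pr[Y\ge x]\le(e\mu/x)^x,\qquad \Pr[Y\le\mu/2]\le e^{-\mu/8},\qquad \Pr[Y\ge(1+\delta)\mu]\le e^{-\delta^2\mu/3}.\tag{1}$$

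We use the nonnegative convex functions
$$h(t)=t\ln t-t+1,\qquad h_+(t)=h(\max\{t,1\}),\qquad \psi(z)=z-\ln(1+z).$$
Since $h''(t)=1/t$ and $\ln(1+z)\ge z/(1+z)$, we have
$$(t-1)^2\le2\max\{t,1\}\,h(t),\qquad \psi(z)\le z^2/(1+z).\tag{2}$$

Let $P$ be the product Bernoulli$(p)$ law on a cube. Divergence from a product law is at least the sum of the marginal divergences, and the divergence of Bernoulli$(t)$ from Bernoulli$(p)$ is $p\,h(t/p)+q\,h((1-t)/q)$. Hence every law $\nu$ on the cube satisfies
$$\mathrm{KL}(\nu\|P)\ge p\sum_v h\big(\nu(X_v=1)/p\big).\tag{3}$$

### 2.2 Classic Group Testing Results

We need versions of two standard procedures, binary splitting and COMP [AJS19].

**Lemma 2.2.** *For any $W\subseteq V$, one can determine $X_W$ with at most $pn+1+(\log_2(1/p)+2)|X_W|$ tests.*

*Proof.* Split $W$ into at most $pn+1$ blocks of size at most $\lceil1/p\rceil$. While a block tests positive, find one defective in it by halving and remove that node. ∎

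A *screen* of $W$ consists of $s$ independent layers. In each layer, every node of $W$ gets an independent uniform label in $[0,1)$. For $b=1,2,4,\dots$, we split $[0,1)$ into $b$ equal intervals and test the $b$ corresponding pools. The layer stops when at most $b/2$ pools are positive. A node is *flagged* if its last pool is positive in every layer.

A *capped screen* performs in advance all tests with $b\le b^*$, where $b^*$ is the least power of two that is at least $4p|W|+4$. If some layer has not stopped by then, the screen *aborts* and flags nobody. A capped screen is non-adaptive.

**Lemma 2.3.** *A screen uses at most $s(8|X_W|+1)$ tests. A capped screen uses at most $16s(p|W|+1)$ tests, and does not abort if $|X_W|\le2p|W|+2$. Unless there is an abort, both versions flag every defective in $W$. Given the outbreak, both flag each non-defective node with probability at most $2^{-s}$.*

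*Proof.* A layer stops no later than the first $b\ge2|X_W|$, and the numbers of tests form a geometric series. A defective node is always in a positive pool. The positive intervals depend only on the labels of the defectives. So in each layer that stops, a non-defective node lands in a final positive interval with probability at most $1/2$, independently across layers. ∎

## 3 A Lower Bound for Forests

In this section $p\to0$. We only use matchings, which belong to $\mathcal F_d$ for every $d$. We begin with the numerical inequality that produces the constant.

**Lemma 3.1.** *Uniformly over $a,b,c\ge0$ such that $M=p(ab-a-c+1)/q\ge-1$, we have $\psi(rM)\le(1+o(1))R$, where*
$$R=\frac pL\Big(r\,[a\,h(b)+b\,h_+(a)]+(\rho-r)\,[h(a)+h(c)]\Big).$$

*Proof.* Let $\tau=L^{-2}$, so that $p=o(\tau)$.

First suppose that $pab$, $pa$ and $pc$ are all at most $\tau$. Since $qM=pa(b-1)-p(c-1)$, (2) gives
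$$q^2M^2\le4p^2a^2\max\{b,1\}h(b)+4p^2\max\{c,1\}h(c)\le4p\tau\,[a\,h(b)+h(c)].$$
Using (2) again, $\psi(rM)\le M^2/(1-r)=O(\tau L)R$, and $\tau L\to0$.

Otherwise, put $S=p\,[r\,ab+(\rho-r)(a+c)]$, so that $S\ge\min\{r,\rho-r\}\,\tau$. If $M\ge0$, then $\psi(rM)\le rM\le(S+p)/q$. If $-1\le M<0$, convexity gives
$$\psi(rM)\le|M|\,\psi(-r)=|M|(\rho-r)\le S/q.$$
In both cases $\psi(rM)\le(1+o(1))S$.

It remains to compare $S$ with $R$. We have $h(t)\ge t(\ln t-1)$. Considering $a\ge1$ and $a<1$ separately, this gives
$$a\,h(b)+b\,h_+(a)\ge ab\,(\ln(ab)-2).$$
The sum $S$ has one term for each of $t=ab,\ a,\ c$. If $pt\ge\tau^2$, then $\ln t-2\ge(1-o(1))L$, so this term is at most $1+o(1)$ times the corresponding term of $R$. The other terms add up to $O(\tau^2)=o(S)$. Hence $S\le(1+o(1))R$. ∎

Let $U\subseteq V$, and let $P$ be the product Bernoulli$(p)$ law on $\{0,1\}^U$. Let $P_{uv}$ be the law of an outbreak on $U$ when $uv$ is the only edge. Checking the four values of $(x_u,x_v)$ shows that
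$$\frac{P_{uv}(x)}{P(x)}=1+r\,\frac{(x_u-p)(x_v-p)}{pq}.\tag{4}$$
Set $\delta=(\ln n/(pn))^{1/3}=o(1)$ and $B=\{x:|x|>(1+\delta)pn\}$. By (1), $P(B)=n^{-\omega(1)}$.

The next lemma bounds the total evidence that an observation carries about all pairs.

**Lemma 3.2.** *Let $A\subseteq\{0,1\}^U$ be nonempty, and put $\mu=P(\cdot\mid A)$ and $D=\ln(1/P(A))$. Uniformly in $U$ and $A$,*
$$\sum_{\{u,v\}\subseteq U}\psi\Big(\frac{P_{uv}(A)}{P(A)}-1\Big)\le(1+o(1))\,\frac{\rho nD}{L}+2n^3\big(\mu(B)+P(B)\big).$$

*Proof.* Let $a_u=\mu(X_u=1)/p$ and $b_{uv}=\mu(X_v=1\mid X_u=1)/p$, with $b_{uv}=1$ if $a_u=0$. By (4), $P_{uv}(A)/P(A)-1=rM_{uv}$, where
$$M_{uv}=p\,(a_ub_{uv}-a_u-a_v+1)/q\ge-1.$$
We will sum Lemma 3.1 over ordered pairs, which requires three estimates.

First, $\mathrm{KL}(\mu\|P)=D$, so (3) gives
$$p\sum_uh(a_u)\le D.\tag{5}$$

Second, let $f=d\mu/dP$, so that $\mathbb E_Ph(f)=D$. For $a_u>0$, let $D_u$ be the divergence of $\mu(\cdot\mid X_u=1)$ from $P(\cdot\mid X_u=1)$. Expanding the definitions,
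$$pa_uD_u=\mathbb E_\mu[X_u\ln f]-pa_u\ln a_u=\mathbb E_P[X_uh(f)]-p\,h(a_u)\le\mathbb E_P[X_uh(f)].$$
By (3), $D_u\ge p\sum_{v\ne u}h(b_{uv})$. Summing over $u$,
$$p^2\sum_{u\ne v}a_uh(b_{uv})\le\mathbb E_P[\,|X|\,h(f)]\le(1+\delta)pnD+n\,\mathbb E_P[\mathbf 1_Bh(f)].$$
Every point has $P$-probability at least $p^n$, so $h(f)\le nLf+1$. Since $1/p\le n$, we obtain
$$p\sum_{u\ne v}a_uh(b_{uv})\le(1+\delta)nD+n^3L\big(\mu(B)+P(B)\big).\tag{6}$$

Third, for $a_u>0$ we have
$$p\sum_{v\neq u}b_{uv}\le\mathbb E_\mu\big[|X|\,\big|\,X_u=1\big]\le(1+\delta)pn+\frac{n\mu(B)}{pa_u}.$$
Also $h_+(a_u)\le\min\{h(a_u),a_uL\}$, because $a_u\le1/p$. Together with (5), this gives
$$p\sum_{u\ne v}b_{uv}h_+(a_u)\le(1+\delta)nD+n^3L\,\mu(B).\tag{7}$$

By (5)–(7), the sum of $R$ over ordered pairs is at most $2(1+\delta)\rho nD/L+2n^3(\mu(B)+P(B))$. Each unordered pair is counted twice, so Lemma 3.1 finishes the proof. ∎

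We now apply a change of measure, in the style of [LR85].

**Theorem 3.3.** *If $p\to0$, then*
$$\mathrm{LearnOPT}(\mathcal F_d)\ge(1-\epsilon-o(1))\,\frac{n\ln n\,\log_2(1/p)}{2\rho}.$$
*This remains true if a test may be any Boolean function of one vector $X^i$.*

*Proof.* Take an algorithm with worst-case expected cost $T$. We may assume $T\le n^{3/2}$. Stop it after $n^2$ tests, which increases its error by $o(1)$. After renumbering outbreaks in order of first use, it uses only the first $n^2$ of them.

Let $k=\lceil n/\ln n\rceil$. Fix a matching $G$ with $k-1$ edges, and let $U$ be its set of isolated nodes, so $|U|=(1-o(1))n$. Let $Z$ consist of the algorithm's randomness and the states outside $U$ in all outbreaks. For $u,v\in U$, the variable $Z$ has the same law under $G$ and $G+uv$, and is independent of the states in $U$. Let $\Pi$ be the sequence of test results. Let $K_{uv}$ be the divergence of the law of $(Z,\Pi)$ under $G$ from its law under $G+uv$.

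*The evidence available.* Each test concerns one outbreak. So, given $Z$, a particular sequence of results occurs exactly when $X^i_U\in A_i$ for all $i$, for certain sets $A_i$ determined by $Z$ and that sequence. Its conditional probability is $\prod_iP(A_i)$ under $G$ and $\prod_iP_{uv}(A_i)$ under $G+uv$.

Take expectations under $G$. Given $(Z,\Pi)$, the vector $X_U^i$ has law $P(\cdot\mid A_i)$. Hence $\lambda_i=P_{uv}(A_i)/P(A_i)$ is a conditional expectation of the density (4), and has mean one. It follows that
$$K_{uv}=\mathbb E\sum_i(-\ln\lambda_i)=\mathbb E\sum_i\psi(\lambda_i-1).$$
For the same reason, $P(B\mid A_i)$ has mean $P(B)$.

The quantity $\mathbb E\sum_i\ln(1/P(A_i))$ is the entropy of $\Pi$ given $Z$. It is at most $T\ln2$, since for fixed $Z$ the possible sequences form a binary prefix code. Summing Lemma 3.2 over $i$, the error terms contribute at most $4n^5P(B)=o(1)$. Therefore
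$$\binom{|U|}2^{-1}\sum_{\{u,v\}\subseteq U}K_{uv}\le(1+o(1))\,\frac{2\rho T}{n\log_2(1/p)}+o(1).\tag{8}$$

*The evidence required.* Choose $G$ uniformly among matchings with $k-1$ edges, and choose $e$ uniformly among pairs of its isolated nodes. Then $G+e$ is a uniform matching with $k$ edges, and $e$ is a uniform edge of it.

When the true graph is $G$, the output equals $G$ with probability $\alpha\ge1-\epsilon-o(1)$. When the true graph is $G+e$, the output equals $G$ with probability at most $1/k$, because the output is independent of $e$ given $G+e$. By data processing, the average of $K_e$ over $(G,e)$ is at least
$$\alpha\ln k-\ln2\ge(1-\epsilon-o(1))\ln n .$$
Comparing with (8) proves the theorem. ∎

**Remark 3.4.** If only individual tests are allowed, each result has conditional entropy at most $(1+o(1))pL$ in place of $\ln2$. The same proof then shows that $\Omega(n\log n/p)$ tests are needed.

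## 4 Upper Bounds When Defectives Are Rare

Put $\gamma=r(1-r)^{2d-2}$ and $p_0=(\gamma/(100d))^2$. In this section $p\le p_0$ and $G\in\mathcal G_d$.

### 4.1 A Procedure for Finding Edges

The procedure $\mathrm{Find}(H,Y,j)$ takes a graph $H$ of edges found so far, a set of nodes $Y$, and an integer $j\ge12(\ln n)/L$. Its input is *valid* if $H\subseteq G$ and every edge of $G\setminus H$ has both endpoints in $Y$.

1. Let $W$ consist of $Y$ and its neighbors in $H$.
2. Take $N=\lceil8dj/(\gamma p)\rceil$ fresh outbreaks. Run a capped screen of $W$ with $s=\lceil2\log_2(1/p)\rceil$ on each, obtaining flagged sets $F_1,\dots,F_N$.
3. For each pair $u,v\in Y$, use linear programming to compute
$$\sigma(u,v)=\min_z\sum_{i:\,u,v\in F_i}\max\Big\{0,\ 1-\sum_{x\in F_i\setminus\{u,v\}}z_x\Big\},$$
where $z$ ranges over nonnegative vectors on $W\setminus\{u,v\}$ with sum at most $d$.
4. Report the pairs with $\sigma(u,v)\ge j$.

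**Lemma 4.1.** *The procedure uses $O(jL(|W|+1/p))$ non-adaptive tests. On a valid input, it reports some non-edge with probability at most $n^{-4}$. It misses any given edge inside $Y$ with probability at most $e^{-j/2}+n^{-5}$.*

*Proof.* The number of tests follows from Lemma 2.3. By the same lemma, a given node is falsely flagged with probability at most $p^2$.

Call an event about one outbreak and its screen *rare* if it has probability at most $3p^2$. Since $N\le9dj/(\gamma p)$, (1) shows that a rare event occurs at least $j$ times with probability at most
$$(27e\,dp/\gamma)^j\le p^{j/2}\le n^{-6}.$$

Suppose $uv$ is not an edge. By validity, all neighbors of $u$ in $G$ lie in $W$. Let $z$ be their indicator. An outbreak contributes to the sum only if $u$ and $v$ are flagged and no neighbor of $u$ is flagged. In that case the screen did not abort, so no neighbor of $u$ is defective. Then either one of $u,v$ is falsely flagged, or they lie in two different defective components. This event is rare, so $\sigma(u,v)<j$ except with probability $n^{-6}$. A union bound over pairs gives the first claim.

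Suppose $uv$ is an edge. The event that $\{u,v\}$ is a defective component has probability between $\gamma p$ and $p$. Given this event, every other node is defective with probability $p$. By Markov's inequality and Lemma 2.3, the screen then aborts with probability at most $1/2$.

Call an outbreak *clean* if this event occurs and the screen does not abort. The expected number of clean outbreaks is at least $4dj$, so there are at least $2dj$ of them except with probability $e^{-j/2}$. For each $x\ne u,v$, an outbreak is clean and flags $x$ with probability at most $p(p+p^2)$, which is rare. So, except with probability $n^{-5}$, each such $x$ is flagged in fewer than $j$ clean outbreaks. For every feasible $z$, the clean outbreaks then contribute at least $2dj-dj\ge j$. ∎

### 4.2 Upper Bounds for Bounded-Degree and Regular Graphs

**Theorem 4.2.** *For $p\le p_0$, a polynomial-time algorithm learns every $G\in\mathcal G_d$ with probability $1-o(1)$ from $O(n\log n\log(1/p))$ non-adaptive tests.*

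*Proof.* Run $\mathrm{Find}(\emptyset,V,\lceil12\ln n\rceil)$, and apply Lemma 4.1 with a union bound over the edges. ∎

**Theorem 4.3.** *For $p\le p_0$, a polynomial-time algorithm learns every $G\in\mathcal R_d$ with probability $1-o(1)$ from $O(n\log n)$ tests in expectation.*

*Proof.* Start with $H=\emptyset$ and perform $\lceil3\log_2n\rceil$ rounds. In each round, let $Y$ be the set of nodes with degree less than $d$ in $H$. Add to $H$ the pairs reported by $\mathrm{Find}(H,Y,j)$, where $j=\lceil12(\ln n)/L\rceil$.

The input stays valid until a non-edge is reported. This ever happens with probability at most $n^{-3}$, and contributes $o(1)$ to the expected cost. Since $j\ge12$, a valid round finds each missing edge with probability at least $1/2$. On the event that no non-edge has been reported, the expected number of missing edges after $t$ rounds is therefore at most $dn2^{-t}$. This proves correctness.

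A round costs $O((|W|+1/p)\ln n)$ tests. In a valid round, $|W|$ is at most $2(d+1)$ times the number of missing edges. The expected total is $O(n\ln n+(\ln n)^2/p)=O(n\ln n)$. ∎

The same proof applies whenever the degree of every node is known.

### 4.3 An Optimal Algorithm for Forests

**Theorem 4.4.** *If $p\to0$, then*
$$\mathrm{LearnOPT}(\mathcal F_d)\le(1-\epsilon+o(1))\,\frac{n\ln n\,\log_2(1/p)}{2\rho},$$
*and this is achieved in polynomial time.*

*Proof.* Fix $0<\delta<\epsilon$. Let $\zeta>0$ be a small constant, chosen below in terms of $\delta$ and $r$. Set
$$k=\Big\lceil\frac{(1+\delta)\ln n}{2\rho}\Big\rceil,\quad \alpha=L^{-1/3},\quad s=\lceil L^{1/3}\rceil,\quad N=\Big\lceil\frac{2k+16\ln n}{\alpha p}\Big\rceil,\quad x=\zeta\ln n.$$
The algorithm has four steps.

1. Let $H$ be the output of $\mathrm{Find}(\emptyset,V,\lceil(\ln n)/\sqrt L\rceil)$.
2. Process $N$ fresh outbreaks. Before each one, every node tosses a coin with heads probability $\alpha$. A node is *watched* if its coin shows heads and it has fewer than $k$ records. A *record* of $u$ is an outbreak in which $u$ is watched and defective. Determine the states of the watched nodes by Lemma 2.2, and run an uncapped screen of $V$ with $s$ layers.
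3. For each pair $u,v$, count the records of $u$ that flag $v$ and the records of $v$ that flag $u$. Call the pair *linked* if the total is at least $x$. Let $Y$ be the set of nodes linked to a node in a different component of $H$.
4. Output $H$ together with the pairs reported by $\mathrm{Find}(H,Y,\lceil12\ln n\rceil)$.

*Cost of the first two steps.* The parameter $j$ in Step 1 is $o(\ln n)$ and at least $\sqrt{\ln n}$. By Lemma 4.1, this step costs $o(nL\ln n)$ tests, gives $H\subseteq G$ with probability $1-o(1)$, and misses $o(n)$ edges in expectation.

There are at most $nk$ records in total. By Lemmas 2.2 and 2.3, the expected cost of Step 2 is at most
$$nk(\log_2(1/p)+2)+O(Nspn)=(1+\delta+o(1))\,\frac{n\ln n\,\log_2(1/p)}{2\rho},\tag{9}$$
because $Nspn=O(nL^{2/3}\ln n)$.

*Every edge is linked, with probability $1-o(1)$.* By (1), a given node ends with fewer than $k$ records with probability at most $n^{-2}$.

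Fix an edge $uv$. Call an outbreak a *trial* if exactly one of $u,v$ is watched and that node is defective. The number of outbreaks in which both coins show heads and $u$ is defective is binomial with mean $N\alpha^2p=o(\ln n)$. By (1), it is below $x$ except with probability $n^{-\omega(1)}$, and the same holds for $v$. So, except with probability $O(n^{-2})$, there are at least $m=\lceil2k-2x\rceil$ trials.

The watched set is chosen before the outbreak, and the state of any single node is independent of $G_r$. Hence, given the past and given that an outbreak is a trial, $uv$ is realized with probability exactly $r$. Its realizations in successive trials thus form an initial segment of an independent Bernoulli$(r)$ sequence. Whenever it is realized in a trial, the other endpoint is defective and therefore flagged.

The probability of fewer than $x$ successes among the first $m$ terms of that sequence is at most
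$$(1-r)^{m-x}(em/x)^x\le n^{-1-\delta+O(\zeta\ln(1/\zeta))}.$$
Choose $\zeta$ so that this is at most $n^{-1-\delta/2}$. A union bound over the edges proves the claim.

*No distant pair is linked, with probability $1-o(1)$.* Suppose that $u$ and $v$ are at distance more than $\ell$ in $G$, possibly infinite. Since $G$ is a forest, each record of $u$ flags $v$ with conditional probability at most $\beta=r^\ell+p+2^{-s}$. By (1), the pair is linked with probability at most $2(2ek\beta/x)^{x/2}$. For a large enough constant $\ell$ and large $n$, this is at most $n^{-3}$.

*The last step.* Suppose that $H\subseteq G$ and both claims hold. Since $G$ is a forest, every edge of $G\setminus H$ joins two components of $H$. Its endpoints are linked, so the input of Step 4 is valid. By Lemma 4.1, the output is $G$ with probability $1-o(1)$.

Moreover, each node of $Y$ is joined to another component of $H$ by a path of length at most $\ell$ in $G$. This path contains an edge of $G\setminus H$. Since degrees are bounded, the set $W$ in Step 4 has size $O(|G\setminus H|)$. In the remaining cases, which have probability $o(1)$, we use $|W|\le n$. Thus $\mathbb E|W|=o(n)$, and Step 4 costs $o(nL\ln n)$ tests in expectation.

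The total expected cost is therefore given by (9). Run the algorithm with probability $1-\epsilon+\delta$, and otherwise perform no tests. The error is then at most $\epsilon$ for large $n$. Letting $\delta\to0$ slowly proves the theorem. ∎

## 5 An Upper Bound When Defectives Are Common

For $p>p_0$ we can afford individual tests, and the difficulty is decoding. We will recover $G$ from its pairwise statistics. Santhanam and Wainwright [SW12] use such statistics for Ising models, with an exhaustive search. Here convexity gives an efficient algorithm.

Let $w\ge0$ be a vector indexed by all pairs of nodes, and realize each pair $e$ independently with probability $1-\exp(-w_e)$. Let $C(w)$ be the expected number of components. Let $\theta_e(w)$ be the probability that the endpoints of $e$ lie in different components. Our model corresponds to $w^*=\rho\mathbf 1_G$, and
$$\Pr[X_u=X_v=0]=q-pq\,\theta_{uv}(w^*).\tag{10}$$

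The convexity of $C$ is the graphic case of [DRY11, Lemma 4.2]. We repeat that calculation to obtain a quantitative form.

**Lemma 5.1.** *We have $\nabla C=-\theta$. If $\sum_vw_{uv}\le b$ for every node $u$, then $\nabla^2C(w)\succeq e^{-2b}I$.*

*Proof.* For any function $F$ of the realized edge set $\omega$, direct differentiation gives
$$\frac{\partial}{\partial w_e}\mathbb E F(\omega)=\mathbb E[F(\omega+e)-F(\omega)].$$
Taking $F$ to be the number of components gives the gradient. Applying the formula again shows that $\partial_e\partial_fC$ is the probability that $e$ and $f$ join the same two distinct components. Hence
$$y^{\top}\nabla^2C\,y=\mathbb E\sum_{\{S,S'\}}\Big(\sum_{u\in S,\,v\in S'}y_{uv}\Big)^2,$$
where the outer sum is over pairs of distinct components. Keep only pairs of singletons. Any two nodes are both isolated with probability at least $e^{-2b}$, which gives the bound. ∎

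**Remark 5.2.** A strictly convex function has an injective gradient. So for any graph, with arbitrary edge probabilities in $[0,1)$, the outcome probabilities of the pools of size two determine every edge probability.

**Theorem 5.3.** *For $p_0<p\le1/2$, a polynomial-time algorithm learns every $G\in\mathcal G_d$ with probability $1-o(1)$ from $O(n\log n)$ non-adaptive tests.*

*Proof.* Let $\kappa=(1-r)^{2d}$ and $\eta=\kappa\rho/48$. Test every node in $O(\log n)$ outbreaks. By (10) and Hoeffding's inequality, we obtain a vector $\hat\theta$ with entries in $[0,1]$ such that $\|\hat\theta-\theta(w^*)\|_\infty\le\eta$ with probability $1-o(1)$. Assume that this holds.

Let $\mathcal W=\{w\ge0:\sum_vw_{uv}\le d\rho\text{ for all }u\}$ and $\Phi(w)=C(w)+\langle\hat\theta,w\rangle$. By Lemma 5.1, every $w\in\mathcal W$ satisfies
$$\Phi(w)\ge\Phi(w^*)-\eta\|w-w^*\|_1+\tfrac\kappa2\|w-w^*\|_2^2.\tag{11}$$

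Suppose we have a graph $H$ that differs from $G$ on at most $k$ pairs, where $k\ge1$. We show how to halve this bound. The polytope
$$\mathcal Q=\{w\in\mathcal W:\|w-\rho\mathbf 1_H\|_1\le\rho k\}$$
contains $w^*$. Find $w\in\mathcal Q$ with $\Phi(w)\le\min_{\mathcal Q}\Phi+\eta\rho$. Since $\|w-w^*\|_1\le2\rho k$, (11) gives
$$\tfrac\kappa2\|w-w^*\|_2^2\le3\eta\rho k.$$
Let $H'=\{e:w_e>\rho/2\}$. Each pair on which $H'$ and $G$ differ contributes at least $\rho^2/4$ to $\|w-w^*\|_2^2$. So there are at most $24\eta k/(\kappa\rho)=k/2$ such pairs. Starting from $H=\emptyset$ and $k=dn$, we reach $G$ after $O(\log n)$ iterations, with no further tests.

To find $w$ we use the following standard result [NJLS09]. Suppose a convex function on a compact convex set of diameter $\Delta$ has unbiased gradient estimates of norm at most $\Gamma$. Then $t$ steps of projected stochastic gradient descent, with averaging, give expected excess value at most $\Delta\Gamma/\sqrt t$.

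Here $\Delta\le d\rho n$. Simulating one random graph with weights $w$ gives an unbiased estimate of $\nabla\Phi(w)=\hat\theta-\theta(w)$ of norm at most $n$. Projection onto $\mathcal Q$ is a convex quadratic program of polynomial size. By Markov's inequality, polynomially many steps reach the required accuracy with probability at least $1-1/n$ in each iteration. ∎

**Corollary 5.4.** *Throughout our range of $p$,*
$$\mathrm{LearnOPT}(\mathcal G_d)=\Theta(n\log n\log(1/p)),\qquad \mathrm{LearnOPT}(\mathcal R_d)=\Theta(n\log n).$$
*The first order is attained non-adaptively.*

*Proof.* The upper bounds follow from Theorems 4.2, 4.3 and 5.3. Lemma 2.1 gives the lower bound for $\mathcal R_d$. For $\mathcal G_d$, we may pass to a subsequence on which $p$ either tends to zero or is bounded away from zero. Theorem 3.3 covers the first case and Lemma 2.1 the second. ∎

## 6 Conclusion

We determined the order of the number of group tests needed to learn an edge-faulty graph of bounded degree, and the leading constant for bounded-degree forests. The cost exceeds the description length of the graph by a factor of order $\log(1/p)$, and this factor disappears when the degrees are known.

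Several questions remain. We do not know the leading constant for graphs with short cycles, and the constants in our upper bounds for such graphs grow exponentially with $d$. We also do not know whether adaptivity is necessary to reach $O(n\log n)$ tests on regular graphs. Finally, the decoder of Section 5 needs a common and known value of $r$, and it would be useful to remove this assumption without increasing the order of the number of tests.
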